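# Peer Neighborhood Collapse: A Rank Criterion for Stable Elicitation of Real-Valued Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer Neighborhood mechanisms extend the Peer Truth Serum to continuous reports and can make truthful reporting a strict equilibrium. We ask what they elicit from Agents who learn. Call a strategy stable if pooling the reports on a short interval of observations never raises the expected payment. An unstable strategy has arbitrarily small perturbations that best-reply learning never undoes. We assume real-valued observations, a common belief model that is smooth and ordered, finite expected payments, and a fixed public prior. The answer then depends on the rank belief: the probability an Agent assigns to its Peer having a lower observation. If the rank belief has positive derivative everywhere, then in every Peer Neighborhood mechanism the only stable strategies are those in which all Agents make equivalent reports. This holds for all report spaces, partitions and scoring functions, and it covers Gaussian measurement noise with any log-concave prior. With bounded payments, learning that also adopts profitable small poolings then approaches consensus almost surely from every start. Conversely, on any compact interval where the derivative is negative, some Peer Neighborhood mechanism stably elicits the exact observation.

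## 1 Introduction

Much of the data that a Center would like to buy from a crowd consists of real numbers that nobody can check, such as sensor readings and estimates. Peer Consistency mechanisms pay an Agent when its report matches that of a Peer, so they need categorical reports. Richardson and Faltings (2024) removed this restriction by counting two reports as a match when they share a bin of a random partition. They called the results *Peer Neighborhood* mechanisms, and gave conditions under which truthful reporting is a strict equilibrium.

With finitely many observations, a strict equilibrium protects itself, because rare mistakes by Peers leave every best reply unchanged. With a continuum of observations this protection is lost. An Agent gives up almost nothing by moving its report slightly, so a slight tendency of its Peers to round their reports may be worth following. Incentive-compatibility therefore does not tell the Center what it will receive from Agents who adapt to each other.

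We study this question for the whole framework. The deciding quantity is the *rank belief* $G(x)$, the probability that the Peer's observation is below $x$ when the Agent's own observation is $x$. For real-valued observations and a fixed public prior, under the smoothness and ordering assumptions of Section 2, we prove the following.

- If $G'>0$ everywhere, every stable strategy of every Peer Neighborhood mechanism is a consensus (Theorem 4.5). Strategies may be random, discontinuous and non-monotone. The hypotheses hold for Gaussian noise with any log-concave prior (Proposition 6.1).
- Under the same hypotheses and with bounded payments, a population that adopts profitable small roundings approaches consensus almost surely from every start (Theorem 4.6).
- When the bins are intervals that separate all reports, truthful reporting is never stable, whatever the shape of $G$ (Theorem 5.1).
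- If $G'<0$ on a compact interval, there is a mechanism that stably elicits the exact observation on that interval (Theorem 5.2).

Roughly, paying for agreement can sustain information only if, somewhere, a higher observation persuades an Agent that it ranks lower.

### Related Work

Peer prediction originates with Miller, Resnick, and Zeckhauser (2005). Our results apply to Output Agreement (von Ahn and Dabbish 2004), to the Peer Truth Serum with a fixed public prior (Faltings, Jurca, and Radanovic 2017), and to all their Peer Neighborhood extensions. It is well known that such mechanisms have uninformative equilibria, and Gao et al. (2014) observed subjects coordinating on them. Shnayder, Frongillo, and Parkes (2016) and Feng, Yu, and Chen (2022) studied learning with categorical observations. For continuous reports, Song et al. (2026) prove strict truthfulness in a Gaussian model and note that a common shift of the reports goes unpunished.

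The closest work is that of Frongillo, Kash, and Monroe (2025). For Output Agreement with binary reports and threshold strategies, they show that a threshold equilibrium is unstable where $G$ increases and stable where it decreases. They deduce that only uninformative thresholds are stable in the Gaussian model. The role of $G$ in peer prediction is their discovery, and our Theorem 5.2 assembles a continuum of stable thresholds of their kind. Our main contribution is the negative direction: for ordered models with $G'>0$, no report space, partition space, score or strategy escapes the instability. They also find stable thresholds for mechanisms that use other tasks, such as that of Dasgupta and Ghosh (2013). Those mechanisms lie outside our class.

We borrow several ideas. Rank beliefs come from global games (Morris, Shin, and Yildiz 2016). The expected payment is a potential (Monderer and Shapley 1996), and our triangle inequality is the marginal bandwagon property of Kandori and Rob (1998). Our roundings resemble the expansion moves of Boykov, Veksler, and Zabih (2001). Theorem 4.5 is analogous to the absence of stable patterns for scalar reaction-diffusion equations on convex domains (Casten and Holland 1978; Matano 1979), although the proof is different.

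## 2 Model

The true distribution $\Phi$ on $\mathbb R$ is unknown, and the Agents share a prior over it. Given $\Phi$, they draw independent observations from it. Let $X$ and $Y$ be the observations of an Agent and its Peer, with symmetric joint density $q$. The *prior belief* is the marginal density $\pi$. The *posterior belief* after observing $x$ is $\pi_x(y)=q(x,y)/\pi(x)$.

**Definition 2.1.** The model is *smooth* if $q$ and $\pi$ are positive and continuous, and $x\mapsto\pi_x$ is continuously differentiable as a map into $L^1(\mathbb R)$. We write $\dot\pi_x$ for the derivative.

Models are smooth throughout, except in Proposition 6.2. Note that $\int\dot\pi_x=0$.

**Definition 2.2.** The *rank belief* is $G(x)=\int_{-\infty}^x\pi_x(y)\,dy$.

Differentiating gives
$$G'(x)=p(x)-c(x),\qquad p(x)=\pi_x(x),\qquad c(x)=\int_x^\infty\dot\pi_x(y)\,dy. \tag{1}$$

**Definition 2.3.** The model is *monotone* if $\int_t^\infty\dot\pi_x\ge0$ for all $x$ and $t$. It is *ordered* if there is a continuous nondecreasing function $m$, the *pivot*, such that:

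1. $\dot\pi_x\le0$ a.e. below $m(x)$, and $\dot\pi_x\ge0$ a.e. above $m(x)$;
2. $m(x)\le x$ for some arbitrarily large $x$, and $m(x)\ge x$ for some arbitrarily negative $x$.

In an ordered model, raising the observation moves belief from below the pivot to above it. Ordered models are therefore monotone.

Reports lie in an arbitrary measurable space. A *strategy* $\sigma$ assigns a report $\sigma(x)$ to each observation, measurably and possibly using private randomness. A large population of Agents with different strategies is described by a single random strategy. An Agent who reports $r$ when its Peer reports $r'$ receives $\tau(r,r')$. The function $\tau$, including any public prior that it uses, stays fixed while the Agents learn. We write
$$U(\sigma',\sigma)=\mathbb E\,\tau(\sigma'(X),\sigma(Y)),\qquad V(\sigma)=U(\sigma,\sigma),$$
and we study strategies for which $V$ is finite.

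## 3 Mechanisms and Stability

### Metric Mechanisms

A Peer Neighborhood mechanism draws a countable partition $T(\theta)$ of the report space. It pays a score $s_\theta(B)\ge0$ if both reports lie in the bin $B$. For the Peer Truth Serum, $s_\theta(B)=1/R(B)$, where $R$ is the public prior. We allow arbitrary scores. We omit any term that depends only on the Peer's report, since it does not affect incentives. Thus
$$\tau(r,r')=\mathbb E_\theta\sum_{B\in T(\theta)}s_\theta(B)\,\mathbf 1\{r,r'\in B\}=\nu\{B:r,r'\in B\}, \tag{2}$$
where the measure $\nu$ weights bins by selection probability and score. We assume that bin membership is jointly measurable and that $\tau$ is finite. Peer Consistency is the case of a single partition.

Our main theorems use only the following structure.

**Definition 3.1.** A *metric mechanism* is a measurable payment function of the form
$$\tau(r,r')=a(r)+a(r')-D(r,r')\ge0,$$
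where $a$ is a real function and $D$ is a pseudometric on reports.

**Proposition 3.2.** *Every Peer Neighborhood mechanism is a metric mechanism, with $a(r)=\frac12\tau(r,r)$ and $D(r,r')=\frac12\int|\mathbf 1_B(r)-\mathbf 1_B(r')|\,d\nu(B)$.*

The proof is in Appendix A.

**Definition 3.3.** Let $d_\sigma(x,y)=\mathbb E\,D(\sigma(x),\sigma(y))$, with the two reports randomized independently. The *spread* of $\sigma$ is
$$S(\sigma)=\iint d_\sigma(x,y)\pi(x)\pi(y)\,dx\,dy.$$
The strategy is a *consensus on* an interval $I$ if $d_\sigma=0$ a.e. on $I\times I$. It is a *consensus* if $S(\sigma)=0$.

In a consensus, almost all Agents make reports that the mechanism treats identically. If scores are positive and any two reports are separated with positive probability, then $D$ is a metric. A consensus is then one fixed report, made regardless of the observation.

### Rounding

**Definition 3.4.** Let $J$ be a bounded interval of positive length. A *rounding* of $\sigma$ on $J$ is obtained by drawing $Z$ from $\pi$ conditioned on $J$, and then one report $r=\sigma(Z)$. Every Agent with an observation in $J$ reports $r$, and all other Agents follow $\sigma$.

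The strategy $\sigma$ is *stable* if there is $\delta>0$ such that, for every $J$ of length at most $\delta$, the rounding $\sigma'$ satisfies $V(\sigma')\le V(\sigma)$ almost surely.

Stability is necessary for learning to correct small perturbations. Call $\sigma'$ a *better reply* to $\sigma$ if $U(\sigma',\sigma)\ge V(\sigma)$. This includes best replies, and revisions in which only part of the population switches to a best reply.

**Proposition 3.5.** *In a Peer Neighborhood mechanism, let each $\sigma_{k+1}$ be a better reply to $\sigma_k$. Then $V(\sigma_k)$ is nondecreasing. For every strategy $\sigma$ and every $k$,*
$$\mathbb E\,D(\sigma_k(X),\sigma(X))\ge\tfrac14\big(V(\sigma_0)-V(\sigma)\big).$$

The proof is in Appendix A. If $\sigma$ is unstable, there are thus roundings on arbitrarily short intervals from which no sequence of better replies converges back to $\sigma$.

## 4 Analysis of Collapse

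### The Gain from Rounding

Strategies need not have thresholds or derivatives, so we cannot linearize the best reply. We instead use the fact that a rounding preserves the distribution of reports on average. The terms $a(r)$ then cancel, and only $d_\sigma$ matters.

**Definition 4.1.** A *distance kernel* is a symmetric, measurable, locally bounded function $d:\mathbb R^2\to[0,\infty)$ that satisfies the triangle inequality. It need not vanish on the diagonal. With $Z$ as above, independent of $(X,Y)$, define
$$\Gamma_J(d)=\mathbb E\big[d(X,Y)\mathbf 1\{X,Y\in J\}\big]+2\,\mathbb E\big[(d(X,Y)-d(Z,Y))\mathbf 1\{X\in J,\,Y\notin J\}\big].$$
The kernel is *stable* if, for some $\delta>0$, we have $\Gamma_J(d)\le0$ for all $J$ of length at most $\delta$.

**Lemma 4.2.** *In a metric mechanism, suppose that $\tau$ is bounded or that $\sigma$ is stable. After changing $\sigma$ on a null set, $d_\sigma$ is a distance kernel, and the rounding $\sigma'$ on $J$ satisfies $\mathbb E\,V(\sigma')-V(\sigma)=\Gamma_J(d_\sigma)$. In particular, a stable strategy has a stable kernel.*

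The proof is in Appendix B. To evaluate the gain near a point $x_0$, put
$$L(x,z)=\int\big(d(x,y)-d(z,y)\big)\,\dot\pi_{x_0}(y)\,dy.$$
This measures how quickly a rising observation shifts an Agent's preference from the report of $x$ to the report of $z$. It satisfies
$$L(x,z)=L(x,w)+L(w,z),\qquad |L(x,z)|\le\|\dot\pi_{x_0}\|_1\,d(x,z). \tag{3}$$
We write $\iint_J$ for integration over $\{(x,z)\in J^2:x<z\}$.

**Lemma 4.3.** *For every $x_0$ and $\eta>0$, there is a neighborhood of $x_0$ such that, for all intervals $J$ inside it and all distance kernels $d$,*
$$\left|\frac{\Gamma_J(d)}{\pi(x_0)}-\iint_J\big(2p(x_0)\,d-L\big)\right|\le\eta\iint_J d.$$

The proof is in Appendix B. The term $2p(x_0)d$ is the gain from agreeing with Peers who also round. The term $L$ is the cost of using a report suited to a slightly different belief. The error bound is relative to $d$, so it is useful however irregular the strategy is.

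### Local and Total Collapse

The first consequence needs no ordering assumption.

**Theorem 4.4.** *Suppose that $\frac12\|\dot\pi_x\|_1<\pi_x(x)$ throughout an open interval $I$. In every metric mechanism, every stable strategy is a consensus on $I$.*

The proof is in Appendix B. This condition can fail on much of the line. In an ordered model with $G'>0$, however, it holds wherever $m(x)=x$. We show that the consensus around such points cannot have a boundary, which gives our main result.

**Theorem 4.5.** *Suppose that the model is ordered and $G'(x)>0$ for all $x$. In every metric mechanism, and hence in every Peer Neighborhood mechanism, every stable strategy is a consensus.*

The proof is in Appendix B. The theorem applies even when the Center knows the belief model and designs the report space, bins and scores for it.

### Convergence to Consensus

Suppose half of the population follows $\sigma$ and half follows a rounding $\sigma'$. An Agent then earns $\frac12(V(\sigma')-V(\sigma))$ more by following $\sigma'$. A rounding that raises $V$ is therefore risk-dominant in the sense of Harsanyi and Selten (1988). We consider a population that adopts such roundings.

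Fix $\delta>0$, however small. Let $\mu$ be a probability distribution on bounded intervals of positive length, identified with their endpoints, whose support contains every such interval of length at most $\delta$. In each period of the *rounding dynamics*:

1. An interval is drawn independently from $\mu$, and a rounding on it is proposed.
2. The rounding is adopted if it raises $V$.
3. The population may make any further revision that does not lower $V$.

In a Peer Neighborhood mechanism, the last step allows any finite sequence of better replies.

**Theorem 4.6.** *Suppose that the model is ordered and $G'>0$ everywhere. For every $\eta>0$ there is a finite $N$, depending only on $\eta$, $\mu$ and the model, with the following property. For every metric mechanism with $0\le\tau\le1$ and every initial strategy, the rounding dynamics satisfy*
$$\mathbb E\,\#\{k:S(\sigma_k)\ge\eta\}\le N.$$
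*In particular, $S(\sigma_k)\to0$ almost surely.*

The proof is in Appendix B. Some perturbation is needed in any such statement, because exact best replies can rest forever at an unstable equilibrium.

## 5 The Rank Criterion

### Failing Stability

For bins that are intervals, such as those of a randomly shifted grid, we can locate the collapse without any global assumption on $G$.

**Theorem 5.1.** *Let the model be monotone, and consider a Peer Neighborhood mechanism on $\mathbb R$ whose bins are intervals. Every stable strategy that is deterministic and nondecreasing is a consensus on each open interval where $G'>0$. Such an interval always exists. Consequently, if $D$ is a metric, truthful reporting is not stable.*

The proof is in Appendix C. The conclusion holds even when the update conditions of Richardson and Faltings make truthful reporting a strict equilibrium.

### Satisfying Stability

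Now suppose that $G'<0$ on $[b_0,b_1]$, where $b_0<b_1$. Take this interval as the report space and cut it at a uniformly random point $\theta$. Give the bin below $\theta$ the score $1-G(\theta)$, and give the other bin the score $G(\theta)$. Let $\sigma^*(x)$ be the point of $[b_0,b_1]$ nearest to $x$, so that $\sigma^*$ is truthful on the interval.

**Theorem 5.2.** *Let the model be monotone, with $G'<0$ on $[b_0,b_1]$. For this mechanism there are $\lambda\in(0,1)$ and $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and*
$$\sigma^*(x-\delta)\le\sigma(x)\le\sigma^*(x+\delta)\quad\text{for all }x,$$
*then every best reply to $\sigma$ at $x$ lies between $\sigma^*(x-\lambda\delta)$ and $\sigma^*(x+\lambda\delta)$. Hence $\sigma^*$ is a strict equilibrium and is stable, and iterated best replies restore it geometrically after every sufficiently short rounding.*

The proof is in Appendix C. This mechanism requires the Center to know $G$.

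Theorems 4.5 and 5.2 together decide, for ordered models, whether any Peer Neighborhood mechanism has a stable equilibrium other than consensus. The one case left open is when $G'\ge0$ everywhere and $G'$ vanishes somewhere.

## 6 Examples

### Gaussian Measurement Noise

**Proposition 6.1.** *Let each Agent observe a common quantity $\xi$ plus independent Gaussian noise of fixed positive variance, where the prior of $\xi$ is not a point mass.*

1. *The model is smooth and monotone.*
2. *If the prior has no atoms, the model is ordered.*
3. *If the prior has a log-concave density, then $G'>0$ everywhere.*

The proof is in Appendix D. Total collapse therefore occurs for Gaussian, uniform, exponential, logistic and Laplace priors, however precise the measurements are.

The opposite case also occurs. Let $\xi$ be uniform on $\{-1,1\}$ with unit noise, and let $\varphi$ and $\mathcal N$ be the standard normal density and distribution function. Then $G'(0)=\varphi(1)-\mathcal N(1)+\frac12<0$, so observations near zero can be elicited stably.

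### The Empirical Update

Richardson and Faltings prove incentive-compatibility for the Empirical Update $\pi_x=(1-\alpha)\pi+\alpha\delta_x$, where $0<\alpha<1$ and $\delta_x$ is a point mass. This is the belief that results when $\Phi$ is a Dirichlet process (Ferguson 1973). It is not smooth, but it can be treated directly in any dimension, with roundings taken on balls.

**Proposition 6.2.** *Let $\pi$ have full support on $\mathbb R^n$. Under the Empirical Update, every stable strategy of every metric mechanism is a consensus.*

The proof is in Appendix D.

## 7 Conclusion

Random partitions can make a continuous report strictly optimal, but for standard models of real-valued measurement they cannot make any informative reporting stable. The cause is the triangle inequality obeyed by every reward for sharing a bin, so a different choice of bins or scores does not help. For ordered models, apart from one borderline case, the sign of $G'$ decides whether anything can be elicited stably.

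Our results assume a common belief model and a fixed payment function. Except for the Empirical Update, they concern one-dimensional observations. They do not cover payments that depend nonlinearly on several Peers, penalties computed from other tasks, or a public prior that adapts as fast as the Agents do. Under the hypotheses of Theorem 4.5, a Center that wants stable information must look outside the class of fixed metric mechanisms.

## Appendix A: Mechanisms and Stability

**Proof of Proposition 3.2.** For $u,v\in\{0,1\}$ we have $uv=\frac12(u+v-|u-v|)$. Apply this to $\mathbf 1_B(r)$ and $\mathbf 1_B(r')$ and integrate against $\nu$. The function $D$ is half an $L^1(\nu)$ distance, so it is a pseudometric. ∎

**Proof of Proposition 3.5.** Put $f_\sigma(B)=\mathbb P(\sigma(X)\in B\mid\Phi)$. By conditional independence,
$$U(\sigma',\sigma)=\mathbb E\int f_{\sigma'}f_\sigma\,d\nu.$$
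Hence $2U(\sigma',\sigma)\le V(\sigma')+V(\sigma)$, and $U(\sigma',\sigma)\ge V(\sigma)$ implies $V(\sigma')\ge V(\sigma)$.

By (2), changing one argument of $\tau$ from $r$ to $r'$ changes its value by at most $2D(r,r')$. Therefore
$$4\,\mathbb E\,D(\sigma_k(X),\sigma(X))\ge V(\sigma_k)-V(\sigma)\ge V(\sigma_0)-V(\sigma).\qquad∎$$

## Appendix B: Analysis of Collapse

### The Gain from Rounding

**Proof of Lemma 4.2.** Since $\tau\ge0$, we have $a\ge0$ and $D(r,r')\le a(r)+a(r')$. If $\tau$ is bounded, so is $a$. If $\sigma$ is stable and $J$ is short, then almost every rounding report $r$ satisfies
$$2a(r)\,\mathbb P(X,Y\in J)\le V(\sigma')\le V(\sigma).$$
In either case, after a change on a null set, $a(\sigma(x))$ is bounded on bounded sets of observations. Thus $d_\sigma$ is locally bounded. It inherits the triangle inequality from $D$.

Rounding changes only the reports made on $J$. By the triangle inequality, the resulting changes in $a$ and $D$ are bounded, so we may take their expectations separately. Averaged over the rounding, the report of an Agent whose observation lies in $J$ has the same distribution as before. The mean change in the terms $a$ is therefore zero.

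If both observations lie in $J$, the mean distance falls from $d_\sigma(X,Y)$ to zero. If only $X$ does, it changes from $d_\sigma(X,Y)$ to $d_\sigma(Z,Y)$. The case where only $Y$ does is symmetric. The sum of these contributions is $\Gamma_J(d_\sigma)$. ∎

**Proof of Lemma 4.3.** Here $o(1)$ denotes a quantity that tends to zero as $J$ shrinks to $x_0$, uniformly in $d$. Write $\Gamma_J(d)=A_1+A_2$, where
$$A_1=\mathbb E\big[(2d(Z,Y)-d(X,Y))\mathbf 1\{X,Y\in J\}\big],$$
$$A_2=2\,\mathbb E\big[(d(X,Y)-d(Z,Y))\mathbf 1\{X\in J\}\big].$$
Since $d\ge0$ and $q,\pi$ are continuous and positive, both $\mathbb E[d(Z,Y)\mathbf 1\{X,Y\in J\}]$ and $\mathbb E[d(X,Y)\mathbf 1\{X,Y\in J\}]$ equal $(2q(x_0,x_0)+o(1))\iint_Jd$. Hence
$$A_1=\big(2\pi(x_0)p(x_0)+o(1)\big)\iint_Jd.$$

Let $\pi(J)=\int_J\pi$. Symmetrizing in $X$ and $Z$ gives
$$A_2=-\frac2{\pi(J)}\iint_J\pi(x)\pi(z)\int\big(d(x,y)-d(z,y)\big)\big(\pi_z(y)-\pi_x(y)\big)\,dy.$$
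We use three estimates, each uniform over $x<z$ in $J$:

- $|d(x,y)-d(z,y)|\le d(x,z)$ for all $y$;
- $\|\pi_z-\pi_x-(z-x)\dot\pi_{x_0}\|_1=o(1)(z-x)$;
- $\pi(x)\pi(z)/\pi(J)=(\pi(x_0)+o(1))/|J|$.

Together with (3) and $z-x\le|J|$, they give
$$A_2=-\frac{2\pi(x_0)}{|J|}\iint_J(z-x)L(x,z)+o(1)\iint_Jd.$$

By (3), $L(x,z)=\Lambda(z)-\Lambda(x)$ for a locally bounded function $\Lambda$. If $J$ has endpoints $j_0<j_1$, then
$$\iint_J(z-x)L=\int_J\Lambda(s)\,\frac{(s-j_0)^2-(j_1-s)^2}2\,ds=\frac{|J|}2\int_J\Lambda(s)(2s-j_0-j_1)\,ds=\frac{|J|}2\iint_JL.$$
Thus $A_2=-\pi(x_0)\iint_JL+o(1)\iint_Jd$. Adding $A_1$ completes the proof. ∎

### Local and Total Collapse

We prove Theorems 4.4 and 4.5 for an arbitrary stable kernel $d$. This suffices by Lemma 4.2.

Call an open interval $I$ *flat* if $d=0$ a.e. on $I\times I$. In that case the set
$$I_0=\{x\in I:d(x,y)=0\text{ for a.e. }y\in I\}$$
has full measure in $I$. By the triangle inequality, $d$ vanishes on $I_0\times I_0$, and for each $z$ the value $d(x,z)$ is the same for all $x\in I_0$. The union of two overlapping flat intervals is therefore flat. By compactness, an open interval is flat whenever each of its points has a flat neighborhood.

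**Proof of Theorem 4.4.** Fix $x_0$ with $\|\dot\pi_{x_0}\|_1<2p(x_0)$, and take $0<\eta<2p(x_0)-\|\dot\pi_{x_0}\|_1$. For a short interval $J$ around $x_0$, Lemma 4.3 and (3) give
$$0\ge\frac{\Gamma_J(d)}{\pi(x_0)}\ge\big(2p(x_0)-\|\dot\pi_{x_0}\|_1-\eta\big)\iint_Jd.$$
So $x_0$ has a flat neighborhood. This applies to every point of $I$. ∎

The next lemma extends a flat interval past its endpoint.

**Lemma B.1.** *Let $d$ be stable and let $I=(b',b)$ be flat, with $b$ finite and $G'(b)>0$. Suppose that $\dot\pi_b\le0$ a.e. below $b'$ and $\dot\pi_b\ge0$ a.e. above $b$. Then $(b',b+\delta)$ is flat for some $\delta>0$.*

*Proof.* Define $L$ using $x_0=b$. By (1), we can choose $p'$ with $c(b)<p'<p(b)$. Put
$$W=2p'd-L,\qquad \kappa=2(p'-c(b))>0.$$
By (3), $W$ vanishes on $I_0\times I_0$ and satisfies
$$W(x,z)\le W(x,w)+W(w,z). \tag{4}$$
By stability and Lemma 4.3 with $\eta=2(p(b)-p')$, there is $\delta>0$ with $b-\delta>b'$ such that
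$$\iint_JW\le0\quad\text{for all intervals }J\subseteq[b-\delta,b+\delta]. \tag{5}$$

*Pairs that start in $I$.* Let $\ell(z)$ be the common value of $d(x,z)$ for $x\in I_0$. For $x\in I_0$ and any $z$, the function
$$h(y)=d(x,y)-d(z,y)+\ell(z)$$
takes values in $[0,2\ell(z)]$ and vanishes on $I_0$. Using $\int\dot\pi_b=0$ and the signs of $\dot\pi_b$ outside $I$, we obtain
$$L(x,z)=\int h\,\dot\pi_b\le2\ell(z)\int_b^\infty\dot\pi_b=2c(b)\ell(z).$$
Hence
$$W(x,z)\ge\kappa\,\ell(z)\quad\text{for all }x\in I_0\text{ and all }z. \tag{6}$$

*Chaining the other pairs.* Fix $u,v>0$ with $u+v<\delta$. For $x\in[b-u,b)$, let $n(x)$ be the least positive integer with $x+n(x)u\ge b+v$. The points $x+ju$ with $0\le j<n(x)$ cover $[b-u,b+v)$ exactly once. The map $x\mapsto x+n(x)u$ is a measure-preserving bijection onto $[b+v,b+v+u)$. Since $W=0$ on $I_0\times I_0$, (4) and (6) give
$$\begin{aligned}
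\int_{b-\delta}^bW(s+v,s+v+u)\,ds&=\int_{b-u}^{b+v}W(x,x+u)\,dx\\
&=\int_{b-u}^b\sum_{j=0}^{n(x)-1}W\big(x+ju,\,x+(j+1)u\big)\,dx\\
&\ge\int_{b-u}^bW\big(x,\,x+n(x)u\big)\,dx\\
&\ge\kappa\int_{b+v}^{b+v+u}\ell(z)\,dz.
\end{aligned}$$

Now integrate over $u$ and $v$. The left side becomes $\int_{b-\delta}^b\big(\iint_{[s,s+\delta]}W\big)\,ds$, which is at most zero by (5). The right side becomes
$$\kappa\int_b^{b+\delta}(z-b)(b+\delta-z)\,\ell(z)\,dz.$$
So $\ell=0$ a.e. on $(b,b+\delta)$. By the triangle inequality, $(b',b+\delta)$ is flat. ∎

**Proof of Theorem 4.5.** Let $O$ be the open set of points that have a flat neighborhood. Its components are flat, so it suffices to show that $O=\mathbb R$.

If $m(x)=x$, then $\frac12\|\dot\pi_x\|_1=c(x)<p(x)$ by (1). The proof of Theorem 4.4 then gives $x\in O$.

Suppose that $x\notin O$, so that $m(x)\ne x$. The hypotheses are preserved by reflecting the line, so we may assume that $m(x)<x$. By continuity and part 2 of Definition 2.3, $m$ has a largest fixed point $x^*$ below $x$, and $m(y)<y$ for $y\in(x^*,x]$.

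Let $(b',b)$ be the component of $O$ containing $x^*$. Then $x^*<b\le x$. Since $m$ is nondecreasing,
$$b'<x^*=m(x^*)\le m(b)<b.$$
The pivot of $\dot\pi_b$ thus lies in $(b',b)$, and Lemma B.1 applies. It gives $b\in O$, which is impossible for an endpoint of a component of $O$. ∎

### Convergence to Consensus

**Proof of Theorem 4.6.** Let $\mathcal K$ be the set of symmetric $d\in L^\infty(\mathbb R^2)$ with $0\le d\le1$ that satisfy the triangle inequality for almost every triple. These conditions are preserved under weak-\* limits, so $\mathcal K$ is compact and metrizable in the weak-\* topology. It contains every $d_\sigma$, because $D(r,r')\le a(r)+a(r')\le1$.

Each $d\in\mathcal K$ agrees a.e. with a distance kernel (compare Petrov and Zatitskiy 2012). To see this, let $d_n(x,y)$ be the average of $d$ over the square of side $1/n$ centered at $(x,y)$. Each $d_n$ satisfies the triangle inequality everywhere, and hence so does $\limsup_nd_n$. By Lebesgue's differentiation theorem, this upper limit equals $d$ almost everywhere.

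For fixed $J$, the functional $\Gamma_J$ is integration against an integrable function, so it is continuous on $\mathcal K$. The spread $S$, viewed as a function of the kernel, is continuous for the same reason. Since $|\Gamma_J|\le1$ on $\mathcal K$, dominated convergence shows that
$$Q(d)=\int\max\{\Gamma_J(d),0\}\,d\mu(J)$$
is continuous on $\mathcal K$.

For fixed $d$, the value $\Gamma_J(d)$ is continuous in the endpoints of $J$. If $Q(d)=0$, then $\Gamma_J(d)\le0$ on the support of $\mu$, so $d$ is stable. The proof of Theorem 4.5 then gives $d=0$ a.e. By compactness, there is $\gamma>0$ such that $Q(d)\ge\gamma$ whenever $S(d)\ge\eta$. This constant depends only on $\eta$, $\mu$ and the model.

By Lemma 4.2 and Jensen's inequality,
$$\mathbb E\big[V(\sigma_{k+1})-V(\sigma_k)\mid\text{history}\big]\ge Q(d_{\sigma_k})\ge\gamma\,\mathbf 1\{S(\sigma_k)\ge\eta\}.$$
Since $0\le V\le1$, summing over $k$ proves the bound with $N=1/\gamma$. Taking $\eta=1,\frac12,\frac13,\dots$ gives almost sure convergence. ∎

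## Appendix C: The Rank Criterion

### Failing Stability

**Proof of Theorem 5.1.** The preimage of each bin under $\sigma$ is an interval $C$, and
$$d_\sigma(x,y)=\tfrac12\int|\mathbf 1_C(x)-\mathbf 1_C(y)|\,d\nu.$$
Fix $x_0$ with $G'(x_0)>0$, and let $g(t)=\int_t^\infty\dot\pi_{x_0}$. The function $g$ is continuous and nonnegative, with $g(x_0)=c(x_0)$.

For $x<z$, only intervals containing exactly one of $x$ and $z$ contribute to $L(x,z)$. Their total weight is $2d_\sigma(x,z)$. There are two kinds.

- If $C$ contains $z$, its left endpoint $t$ lies in $[x,z]$. Per unit weight it contributes $\int_C\dot\pi_{x_0}\le g(t)$.
- If $C$ contains $x$, its right endpoint $t$ lies in $[x,z]$. Per unit weight it contributes $-\int_C\dot\pi_{x_0}\le g(t)$.

Thus $L(x,z)\le2(c(x_0)+o(1))\,d_\sigma(x,z)$ near $x_0$. Since $p(x_0)>c(x_0)$, stability and Lemma 4.3 give a flat neighborhood of $x_0$. This proves the first claim.

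By symmetry and positivity of $q$,
$$\mathbb E\big[G(X)\mathbf 1\{X<0\}\big]=\mathbb P(Y<X<0)=\tfrac12\mathbb P(X<0,Y<0)<\tfrac12\mathbb P(X<0).$$
So $G<\frac12$ at some negative point. Likewise, $G>\frac12$ at some positive point. As $G'$ is continuous, it is positive on an open interval. If $D$ is a metric, truthful reporting is not a consensus on that interval. ∎

### Satisfying Stability

**Proof of Theorem 5.2.** Let $P_x(\theta)=\mathbb P(\sigma(Y)<\theta\mid X=x)$. For the cut $\theta$, the advantage of the upper bin over the lower bin is
$$G(\theta)(1-P_x(\theta))-(1-G(\theta))P_x(\theta)=G(\theta)-P_x(\theta).$$
Up to a term independent of $r$, the expected payment for reporting $r$ is therefore
$$\frac1{b_1-b_0}\int_{b_0}^r\big(G(\theta)-P_x(\theta)\big)\,d\theta. \tag{7}$$

Let $F(t\mid x)=\int_{-\infty}^t\pi_x$. This function is continuously differentiable and nonincreasing in $x$. At $(\theta,\theta)$, its partial derivatives in $t$ and $x$ are $p(\theta)$ and $-c(\theta)$. On $[b_0,b_1]$ we have $c>p>0$, so we can choose $\lambda$ with $\max(p/c)<\lambda<1$. By compactness, there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $\theta\in[b_0,b_1]$,
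$$F(\theta+\delta\mid\theta+\lambda\delta)<G(\theta)<F(\theta-\delta\mid\theta-\lambda\delta).$$

For $\theta\in(b_0,b_1)$, the assumption on $\sigma$ gives
$$F(\theta-\delta\mid x)\le P_x(\theta)\le F(\theta+\delta\mid x).$$
The integrand in (7) is thus positive for $\theta\le x-\lambda\delta$ and negative for $\theta\ge x+\lambda\delta$. The maximum of (7) is attained, and every maximizer lies between $\sigma^*(x-\lambda\delta)$ and $\sigma^*(x+\lambda\delta)$.

Taking $\sigma=\sigma^*$ and letting $\delta\to0$ shows that $\sigma^*$ is a strict equilibrium. A rounding $\sigma'$ of $\sigma^*$ on an interval of length at most $\delta_0$ satisfies the assumption on $\sigma$. Iterated best replies from $\sigma'$ therefore converge to $\sigma^*$ uniformly and geometrically. Since $\tau$ is bounded and continuous, $V$ converges to $V(\sigma^*)$ along this sequence. Proposition 3.5 now gives $V(\sigma')\le V(\sigma^*)$. ∎

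## Appendix D: Examples

### Gaussian Measurement Noise

**Proof of Proposition 6.1.** Rescale so that the noise has unit variance, and let $P$ be the prior of $\xi$. The posterior $P^x$ given $X=x$ is proportional to $e^{x\xi-\xi^2/2}P(d\xi)$. The posterior $P^{x,y}$ given both observations is proportional to $e^{(x+y)\xi-\xi^2}P(d\xi)$. Denote their means by $M_1(x)$ and $M_2(x+y)$. The derivatives of $M_1$ and $M_2$ are the corresponding variances, which are positive. Both functions map $\mathbb R$ onto the interior of the convex hull of the support of $P$.

*Part 1.* The densities $q$ and $\pi$ are positive and continuous. The map $x\mapsto P^x$ is continuously differentiable in total variation, and $\pi_x$ is its convolution with $\varphi$. So the model is smooth. Direct differentiation gives
$$\partial_x\log\pi_x(y)=M_2(x+y)-M_1(x).$$
This changes sign once, from negative to positive, at $y=m(x):=M_2^{-1}(M_1(x))-x$. Hence the model is monotone.

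*Part 2.* Let $y=m(x)$, so that $P^x$ and $P^{x,y}$ have the same mean. The density $h=dP^{x,y}/dP^x$ is proportional to $\varphi(y-\xi)$, so $\{h\ge1\}$ is a nonempty compact interval $[\xi_1,\xi_2]$. Then
$$(\xi-\xi_1)(\xi-\xi_2)(h(\xi)-1)\le0\quad\text{for all }\xi.$$
Integrating against $P^x$ and using the equality of means gives $M_2'(x+y)\le M_1'(x)$. Therefore $m'(x)=M_1'(x)/M_2'(x+y)-1\ge0$.

Next, let $k(x)=q(x,x)/\pi(x)^2=\int(dP^x/dP)^2\,dP$. By Cauchy–Schwarz, $k(x)\ge P^x(A)^2/P(A)$ for every half-line $A=(t,\infty)$ with $P(A)>0$. As $x\to\infty$, we have $P^x(A)\to1$. Since $P$ has no atoms, $P(A)$ can be made arbitrarily small, so $k(x)\to\infty$.

On the other hand, $(\log k)'(x)=2(M_2(2x)-M_1(x))$ is negative whenever $m(x)>x$. Hence $m(x)\le x$ for some arbitrarily large $x$. The other tail is symmetric, so the model is ordered.

*Part 3.* Let $f$ be the prior density. Fix $x$, let $w$ be the density of $P^x$, and let $M=M_1(x)$. Define
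$$H(\xi)=w(\xi)-\int_\xi^\infty(s-M)w(s)\,ds.$$
We have $G(x)=\int\mathcal N(x-\xi)w(\xi)\,d\xi$ and $\partial_xw=(\xi-M)w$. Differentiating and integrating by parts gives
$$G'(x)=\int\varphi(x-\xi)H(\xi)\,d\xi.$$

The ratio $g(\xi)=w(\xi)/\varphi(\xi-M)$ is proportional to $f(\xi)e^{(x-M)\xi}$. It is log-concave, so it is first nondecreasing and then nonincreasing, where either phase may be empty. As measures, $dH=\varphi(\xi-M)\,dg$, so $H$ has the same shape. Since $H$ tends to zero at both ends, $H\ge0$.

If $H=0$ a.e., then $g$ is constant, and $f$ is proportional to $e^{(M-x)\xi}$ on all of $\mathbb R$. This is not integrable. Hence $G'(x)>0$. ∎

### The Empirical Update

**Proof of Proposition 6.2.** With probability $1-\alpha$, the observations are independent draws from $\pi$. Otherwise they are the same draw. As in Lemma 4.2, stability makes $a(\sigma(x))$ locally bounded, and rounding on a ball $J$ leaves the terms $a$ unchanged on average.

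In the case of a shared draw, rounding cannot increase the distance between the reports. In the independent case, it leaves the mean distance unchanged on the event that at most one observation lies in $J$. If both lie in $J$, the distance becomes zero. Therefore
$$\mathbb E\,V(\sigma')-V(\sigma)\ge(1-\alpha)\int_{J\times J}d_\sigma\,d(\pi\otimes\pi).$$
A stable strategy is thus a consensus on every small open ball. Overlapping open balls share a set of positive probability. The triangle inequality and the connectedness of $\mathbb R^n$ then make the strategy a consensus. ∎

## References

Boykov, Y.; Veksler, O.; and Zabih, R. 2001. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11).

Casten, R. G.; and Holland, C. J. 1978. Instability results for reaction diffusion equations with Neumann boundary conditions. *Journal of Differential Equations*, 27(2).

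Dasgupta, A.; and Ghosh, A. 2013. Crowdsourced judgement elicitation with endogenous proficiency. In *Proceedings of the International Conference on World Wide Web*.

Faltings, B.; Jurca, R.; and Radanovic, G. 2017. Peer Truth Serum: Incentives for crowdsourcing measurements and opinions. arXiv:1704.05269.

Feng, S.; Yu, F.-Y.; and Chen, Y. 2022. Peer prediction for learning agents. arXiv:2208.04433.

Ferguson, T. S. 1973. A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1(2).

Frongillo, R.; Kash, I.; and Monroe, M. 2025. Peer prediction with more signals than reports. arXiv:2503.16280.

Gao, X. A.; Mao, A.; Chen, Y.; and Adams, R. P. 2014. Trick or treat: Putting peer prediction to the test. In *Proceedings of the ACM Conference on Economics and Computation*.

Harsanyi, J. C.; and Selten, R. 1988. *A General Theory of Equilibrium Selection in Games*. MIT Press.

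Kandori, M.; and Rob, R. 1998. Bandwagon effects and long run technology choice. *Games and Economic Behavior*, 22(1).

Matano, H. 1979. Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publications of the Research Institute for Mathematical Sciences*, 15(2).

Miller, N.; Resnick, P.; and Zeckhauser, R. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9).

Monderer, D.; and Shapley, L. S. 1996. Potential games. *Games and Economic Behavior*, 14(1).

Morris, S.; Shin, H. S.; and Yildiz, M. 2016. Common belief foundations of global games. *Journal of Economic Theory*, 163.

Petrov, F. V.; and Zatitskiy, P. B. 2012. Correction of metrics. *Journal of Mathematical Sciences*, 181(6).

Richardson, A.; and Faltings, B. 2024. Peer Neighborhood mechanisms: A framework for mechanism generalization. In *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:2312.12303.

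Shnayder, V.; Frongillo, R.; and Parkes, D. C. 2016. Measuring performance of peer prediction mechanisms using replicator dynamics. In *Proceedings of the International Joint Conference on Artificial Intelligence*.

Song, J.; Rolandi, T.; Novocky, A.; Biffis, E.; and Knottenbelt, W. 2026. Manipulation-resistant oracles via continuous peer prediction. arXiv:2610.35888.

von Ahn, L.; and Dabbish, L. 2004. Labeling images with a computer game. In *Proceedings of the SIGCHI Conference on Human Factors in Computing Systems*.
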